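# Locating Outliers From a Subspace With Linear Measurements Over Any Finite Coefficient Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive saliency sensing locates $k$ outliers among $n$ data elements from $O(k\log n)$ linear combinations whose coefficients lie in a prescribed set $\mathcal C$. We determine how far this count can be lowered when the outliers are the elements outside a known linear subspace, and the measurements are noiseless, non-adaptive and randomized. For every finite $\mathcal C\subset\mathbb R$ with at least two elements and all $1\le k\le n/2$, the optimal number of measurements at error probability $1/3$ is $\Theta(k+k\log(n/k)/h)$, with absolute constants. Here $h$ is the largest entropy of a sum of $k$ i.i.d. elements of $\mathcal C$. When the second term dominates and the error probability is a small constant, the leading factor is essentially between $1$ and $1/(1-(1-1/k)^k)<e/(e-1)$. Both endpoints are best possible for every $k$. We also show that, for the worst coefficient sets, deterministic designs need $\Theta(k)$ times as many measurements as randomized ones. Our estimator uses exact arithmetic and exhaustive search.**

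## I. Introduction

Consider data $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$ with $\mathbf X_j\in\mathbb R^p$, most of whose elements belong to a known *common set* $\mathcal Z$. The others are outliers, and their indices form the *salient support*
$$\mathrm{salsupp}(\mathbf X)=\{j:\mathbf X_j\notin\mathcal Z\}.$$
Haupt [1] asked for this set to be recovered from linear combinations of the data with coefficients in a given set $\mathcal C$. Under two assumptions on $(\mathcal Z,\mathcal C)$, his Compressive Saliency Sensing (CSS) procedure finds $k$ outliers from $O(k\log(n/\delta))$ measurements, with failure probability at most $2\delta$.

That guarantee is the same for every coefficient set, but the true cost is not. With unrestricted real coefficients, $O(k)$ measurements locate the outliers from a subspace however large $n$ is. With $\mathcal C=\{0,1\}$ the cost must grow with $n$. We identify the property of $\mathcal C$ that governs the cost.

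### A. Problem Statement

A *scheme* draws a random matrix $\mathbf A\in\mathcal C^{m\times n}$, independently of the data, and observes
$$\mathbf Y_i=\sum_{j=1}^nA_{i,j}\mathbf X_j,\qquad i=1,\dots,m. \tag{1}$$
It then computes an estimate $\widehat{\mathcal S}$ from $\mathbf A$ and the observations, possibly using more randomness. Let $m_\delta$ be the least $m$ for which some scheme satisfies
$$\Pr\big(\widehat{\mathcal S}\ne\mathrm{salsupp}(\mathbf X)\big)\le\delta$$
for each fixed $\mathbf X$ with at most $k$ outliers. Let $m_{\det}$ be the least $m$ for which a single matrix and estimator are correct for all such $\mathbf X$.

Our bounds involve the quantities
$$h=\max_\mu H(\xi_1+\dots+\xi_k),\qquad B=\frac{k\ln(n/k)}{h},\qquad \gamma_k=1-\Big(1-\frac1k\Big)^k. \tag{2}$$
The maximum is over distributions $\mu$ on $\mathcal C$, the $\xi_j$ are i.i.d. with law $\mu$, and $H$ is Shannon entropy. Note that $1-1/e<\gamma_k\le1$.

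### B. Assumptions

Throughout, $\mathcal Z$ is a proper linear subspace of $\mathbb R^p$, the set $\mathcal C\subset\mathbb R$ has $q$ elements with $2\le q<\infty$, and $1\le k\le n/2$. This covers two of the three tasks in [1]: sparse support recovery and the location of vector outliers. The amplitudes of the outliers are arbitrary and unknown.

Among closed common sets, only subspaces allow a real choice of coefficients. Assumption A1 of [1] says that $\mathcal C$-combinations of elements of $\mathcal Z$ stay in $\mathcal Z$. Assumption A2 says that adding one outlier with a nonzero coefficient to such a combination, possibly empty, takes it outside $\mathcal Z$. Suppose both hold for a nonempty closed set $\mathcal Z$, and that $\mathcal C$ contains some $c\notin\{0,\pm1\}$. Then $cz\in\mathcal Z$ if and only if $z\in\mathcal Z$, so $\mathcal Z$ is closed under addition. For $z\in\mathcal Z$, the positive integer multiples of the points $c^{2t}z$, $t\in\mathbb Z$, are dense in the ray through $z$. Thus $\mathcal Z$ contains this ray and the origin, and A2 applied to $cz+c(-z)$ gives $-z\in\mathcal Z$. Hence $\mathcal Z$ is a subspace.

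Three coefficient sets illustrate our results. They are treated in Sections II-D and II-E.

*1) Consecutive Integers:* For $\mathcal C=\{0,\dots,q-1\}$ we have $h=\Theta(\ln(kq))$. No $q$-element set has $h$ of smaller order.

*2) Geometric Progressions:* Let $\mathcal C=\{0\}\cup\{(k+1)^t:0\le t\le q-2\}$ and $r=\min\{k,q\}$. Then $h=\Theta(r\ln((k+q)/r))$, and no $q$-element set has $h$ of larger order. For $k=q=\lceil\ln n\rceil$ this set needs $\Theta(k)$ measurements, whereas consecutive integers need $\Theta(k\ln n/\ln\ln n)$.

*3) Unions of Arithmetic Progressions:* For a suitable union of $k$ long progressions and suitable $n$, randomized schemes need $O(k)$ measurements and deterministic ones need at least $k^2$.

### C. Our Contribution

We prove that $m_{1/3}=\Theta(k+B)$, with constants independent of $\mathcal C$, $n$, $k$ and $\mathcal Z$ (Theorem 1).

The quantity $B$ is the natural entropy bound for outliers of *equal* amplitude. The difficulty is that other amplitudes can interact with the additive structure of $\mathcal C$ and make the measurements less informative. We show that this raises the leading term by a factor of at most $1/\gamma_k$, and we construct integer coefficient sets for which the factor is arbitrarily close to $1/\gamma_k$ (Theorem 2). Behind this is a sharp Littlewood–Offord inequality for Shannon entropy, valid for every finitely supported distribution (Lemma 1). Finally, we determine the largest possible advantage of randomization, up to a constant factor (Theorem 3).

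These results concern the number of measurements. CSS is fast and uses only the bits $\mathbf 1_{\{\mathbf Y_i\notin\mathcal Z\}}$, while our estimator uses the observed values and searches over all supports.

### D. Relation to Existing Works

The closest results treat particular coefficient sets. Bshouty and Mazzawi [2] obtained $0/1$ matrices with $O(k+k\log(n/k)/\log k)$ rows in which any $k$ columns are linearly independent. This gives the optimal order for $\mathcal C=\{0,1\}$, so the order of growth in that case is not new. Ferber, Sah, Sawhney and Zhu [3] found the threshold for the same property in random sign matrices. Bounded integer entries were studied by Fukshansky, Needell and Sudakov [4] and by Konyagin and Sudakov [5]. We know of no earlier characterization for a general coefficient set.

Jin, Kim and Rao [6] analyze support recovery in Gaussian noise as a multiple access problem. Scarlett and Cevher [7] decode by thresholding information densities over subsets of a candidate support. Our estimator uses that idea, and our entropy lower bound is a standard Fano argument. Our task is to obtain estimates that are uniform over both amplitudes and coefficient sets.

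Entropic Littlewood–Offord inequalities are known in terms of rearranged distributions [8] and for Bernoulli sums [9]. Abbe, Li and Madiman [10, Theorem 6] showed that $H(\xi_1-\xi_2)\ge\frac34H(\xi_1+\xi_2)$, which is Lemma 1 for $k=2$ and weights $(1,-1)$. We prove Lemma 1 by combining the Kaimanovich–Vershik inequality [11] with the recursion used for greedy submodular maximization [12]. Our extremal construction is a linear-algebraic analogue of the usual grid example for the coverage constant $\gamma_k$. The stopping times in Lemma 2 are modeled on the proof of Hoffmann-Jørgensen's inequality [13].

### E. A Note on Notation

Entropies are in nats, and $[n]=\{1,\dots,n\}$. The letter $K$ denotes an absolute constant. We repeatedly use the following fact: a $d$-dimensional subspace of $\mathbb R^M$ contains at most $|F|^d$ points with all coordinates in a finite set $F$. It holds because some $d$ coordinates determine each point of the subspace.

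## II. Saliency Sensing With Prescribed Coefficients

Call a pair $(\mu,\lambda)$ *admissible* if $\mu$ is a distribution on $\mathcal C$, $\lambda>0$, and i.i.d. variables $\xi_j\sim\mu$ satisfy
$$H(x_1\xi_1+\dots+x_s\xi_s)\ge s\lambda\quad\text{for all }1\le s\le k\text{ and all nonzero reals }x_1,\dots,x_s. \tag{3}$$

Algorithm 1 turns an admissible pair into a scheme with three blocks of measurements. The first block leaves at most one vector of amplitudes for each possible support. The third supplies most of the information that rules out wrong supports. The second supplies a guaranteed amount of information, which absorbs the fluctuations of the third.

---

**Algorithm 1** Saliency sensing over $\mathcal C$

**Input:** An admissible pair $(\mu,\lambda)$, and parameters $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$.

**Initialize:** Put $\eta=\varepsilon/15$, $L=\lceil k+\ln(3/\delta)\rceil$, and
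$$m_1=2L,\qquad m_3=\Big\lceil\max\Big\{\frac{\ln(n/k)}{(1-4\eta)\lambda},\frac{22L}{\eta^2}\Big\}\Big\rceil,\qquad m_2=\lceil5\eta m_3\rceil+5L.$$

**Collect Observations:** Form $\mathbf A$ from blocks $\mathbf A^{(1)},\mathbf A^{(2)},\mathbf A^{(3)}$ with $m_1,m_2,m_3$ rows and independent entries. Entries of the first two blocks are uniform on $\mathcal C$, and entries of the third have law $\mu$. Draw a standard Gaussian vector $\mathbf w$ in $\mathcal Z^\perp$ and set $y_i=\langle\mathbf w,\mathbf Y_i\rangle$.

**List Candidates:** A *candidate* is a vector $\mathbf x'\in\mathbb R^n$ with at most $k$ nonzero entries such that $\mathbf A^{(1)}\mathbf x'$ equals the first block of $\mathbf y$, and the columns of $\mathbf A^{(1)}$ indexed by $\mathrm{supp}(\mathbf x')$ are linearly independent.

**Compute Scores:** For nonempty $T\subseteq\mathrm{supp}(\mathbf x')$, let $P_{i,T,\mathbf x'}$ be the probability mass function of $\sum_{j\in T}x'_j\xi_j$, where the $\xi_j$ are i.i.d. with the law used for row $i$. Set
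$$\sigma(\mathbf x',T)=-\sum_{i>m_1}\ln P_{i,T,\mathbf x'}\Big(\sum_{j\in T}A_{i,j}x'_j\Big).$$

**Estimate the Support:** Accept a candidate $\mathbf x'$ if $\mathbf A\mathbf x'=\mathbf y$ and
$$\sigma(\mathbf x',T)\ge|T|\ln(n/k)+2L\quad\text{for every nonempty }T\subseteq\mathrm{supp}(\mathbf x').$$
Output the support of an accepted candidate, or $\emptyset$ if there is none.

---

### A. Theoretical Guarantees

All three theorems are under the assumptions of Section I-B.

**Theorem 1.** *For all $\delta\in(0,1/3]$ and $\varepsilon\in(0,1]$,*
$$\max\big\{(1-2\delta)k,\ (1-\delta)B-2k\big\}\ \le\ m_\delta\ \le\ (1+\varepsilon)\frac{B}{\gamma_k}+\frac K{\varepsilon^2}\Big(k+\ln\frac1\delta\Big).$$
*In particular, $m_{1/3}=\Theta(k+B)$ with absolute implied constants.*

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon\in(0,1]$.*

*(a) There is a finite set $\mathcal C$ of nonnegative integers, containing $0$, such that for all $n\ge2k$ and $\delta\in(0,1/3]$,*
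$$m_\delta\ge\frac{1-\delta}{1+\varepsilon}\cdot\frac B{\gamma_k}-2k.$$

*(b) If $\mathcal C=\{0,\dots,q-1\}$ and $q$ is large enough in terms of $k$ and $\varepsilon$, then for all such $n$ and $\delta$,*
$$m_\delta\le(1+\varepsilon)B+K\varepsilon^{-2}\big(k+\ln(1/\delta)\big).$$

Let $n\to\infty$ and then take $\delta$ and $\varepsilon$ small. Theorem 2 then shows that neither leading constant in Theorem 1, $1$ or $1/\gamma_k$, can be improved for any $k$.

**Theorem 3.** *We always have $m_{\det}\le Kk\,m_{1/3}$. Conversely, for every $k$ there are an $n$ and a finite set $\mathcal C$ of nonnegative integers for which $m_{1/3}\le Kk$ and $m_{\det}\ge k^2$.*

### B. Proof of Main Result

Parts 1 and 2 show that a measurement is informative for all amplitudes, first on average and then with control of the fluctuations. Part 3 analyzes Algorithm 1, and Part 4 gives the lower bounds.

#### 1) Part 1: Entropy under arbitrary amplitudes

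**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. finitely supported real random variables, and put $H_*=H(\xi_1+\dots+\xi_k)$. For $1\le s\le k$ and nonzero reals $x_1,\dots,x_s$,*
$$H(x_1\xi_1+\dots+x_s\xi_s)\ge\Big(1-\Big(1-\frac1k\Big)^s\Big)H_*\ge\frac sk\gamma_kH_*.$$

*Proof.* For independent finitely supported $U,V,W$, data processing gives $I(W;U+V+W)\le I(W;U+W)$. Equivalently,
$$H(U+V+W)-H(U+V)\le H(U+W)-H(U). \tag{4}$$
Let $U_j=\sum_{i\le j}x_i\xi_i$ and $g_j=H(U_j)$, so that $g_0=0$. Add $k$ fresh independent copies of $x_j\xi_j$ to $U_{j-1}$, one at a time. By (4), each addition raises the entropy by at most $g_j-g_{j-1}$. The final entropy is at least that of the sum of the $k$ copies, which is $H_*$ because $x_j\ne0$. Hence $H_*\le g_{j-1}+k(g_j-g_{j-1})$, that is,
$$H_*-g_j\le(1-1/k)(H_*-g_{j-1}).$$
Iterating gives the first inequality. The second is trivial for $k=1$, and otherwise follows from the concavity of $s\mapsto1-(1-1/k)^s$. ∎

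#### 2) Part 2: Fluctuations of the information

Large entropy could come from rare outcomes of very small probability, which a short sequence of measurements would miss. The next lemma limits this effect for sums.

**Lemma 2.** *Let $V=V_1+\dots+V_s$, where the $V_j$ are independent real random variables, each taking at most $q$ values. Put $\iota(v)=-\ln\Pr(V=v)$ and $\Lambda=4H(V)+\ln(4sq)$. Then $\mathbb E[\iota(V)^2]\le11\Lambda^2$.*

*Proof.* Let $G=\{v:\iota(v)\le4H(V)\}$. Then $|G|\le e^{4H(V)}$, and $\Pr(V\in G)\ge3/4$ by Markov's inequality. For $0\le a\le b\le s$, write $V_{a,b}=\sum_{a<j\le b}V_j$ and define
$$f_b(z)=\Pr(z+V_{b,s}\in G),\qquad G_b=\{z:f_b(z)\ge1/2\}.$$
Since $\sum_zf_b(z)=|G|$, we have $|G_b|\le2|G|$. Since $\mathbb Ef_a(V_{0,a})\ge3/4$, we can fix for each $a<s$ a point $z_a$ with $f_a(z_a)\ge3/4$.

For fixed $a$, the process $1-f_b(z_a+V_{a,b})$, $b=a,\dots,s$, is a nonnegative martingale with mean at most $1/4$. By Doob's maximal inequality,
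$$\Pr\big(z_a+V_{a,b}\notin G_b\text{ for some }b\in\{a,\dots,s\}\big)\le1/2. \tag{5}$$

We now cut the sum into segments. Put $\tau_0=0$. If $\tau_r=a<s$, let $\tau_{r+1}$ be the first $b>a$ with $z_a+V_{a,b}\notin G_b$, or $s$ if there is none. Let $N$ be the index with $\tau_N=s$. For $a<s$ the event $\{\tau_r=a\}$ depends only on $V_1,\dots,V_a$, so (5) gives $\Pr(N>r)\le2^{-r}$.

A segment from $a$ to $b$ satisfies $z_a+V_{a,b-1}\in G_{b-1}$. Given $a$, the pair $(b,V_{a,b})$ therefore has at most $s\cdot2|G|\cdot q\le e^\Lambda/2$ possible values. The possible sequences of these pairs form a tree with at most $e^\Lambda/2$ children per node, and each leaf determines $V$. On the event $N\le r$, it follows that $V$ lies in a fixed set of size at most $2^{-r}e^{r\Lambda}$.

The points of that set with $\iota>r\Lambda$ have total probability at most $2^{-r}$. Hence $\Pr(\iota(V)>r\Lambda)\le2^{1-r}$ for every integer $r\ge1$, and
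$$\mathbb E\big[(\iota(V)/\Lambda)^2\big]\le1+\sum_{r\ge1}(2r+1)2^{1-r}=11.\qquad∎$$

The uniformly distributed rows pay for the term $\ln(4sq)$, through part (i) of the next lemma.

**Lemma 3.** *(i) If $\xi_1,\dots,\xi_s$ are i.i.d. uniform on $\mathcal C$ and $x_1,\dots,x_s$ are nonzero reals, then every value of $\sum_jx_j\xi_j$ has probability at most $(4sq)^{-1/5}$.*

*(ii) A uniformly random matrix in $\mathcal C^{M\times s}$ has linearly dependent columns with probability less than $q^{s-M}$.*

*Proof.* (i) Let $\rho$ be the largest probability of a value. Conditioning on $\xi_2,\dots,\xi_s$ gives $\rho\le1/q\le1/2$.

Each $\xi_j$ can be generated by choosing a uniform two-element subset of $\mathcal C$ and then tossing a fair coin. Given the subsets, the sum is a constant plus a sum of $s$ nonzero reals with independent uniform signs. By Erdős's Littlewood–Offord theorem [14], such a sum takes any value with probability at most
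$$2^{-s}\binom s{\lfloor s/2\rfloor}\le(s+1)^{-1/2}. \tag{6}$$
Combining these bounds gives $\rho^5\le q^{-1}\cdot\frac14\cdot s^{-1}$.

(ii) Column $j+1$ lies in the span of the first $j$ columns with probability at most $q^{j-M}$. Sum over $0\le j<s$. ∎

#### 3) Part 3: Error bounds for Algorithm 1

**Lemma 4.** *For an admissible pair $(\mu,\lambda)$, Algorithm 1 errs with probability at most $\delta$ and uses at most*
$$(1+\varepsilon)\frac{\ln(n/k)}\lambda+\frac K{\varepsilon^2}\Big(k+\ln\frac1\delta\Big)$$
*measurements.*

*Proof.* The number of rows is at most $(1+5\eta)m_3+7L+1$, and $(1+5\eta)/(1-4\eta)\le1+\varepsilon$. This gives the count.

Put $x_j=\langle\mathbf w,\mathbf X_j\rangle$. Then $\mathbf y=\mathbf A\mathbf x$, and almost surely $S:=\mathrm{supp}(\mathbf x)$ equals $\mathrm{salsupp}(\mathbf X)$. Fix such a $\mathbf w$. There are three ways to fail.

*The true vector is not a candidate.* By Lemma 3(ii), this has probability at most $2^{k-2L}\le\delta/3$.

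*The true vector has a low score.* Fix a nonempty $T\subseteq S$. Let $s=|T|$ and $\ell=\ln(4sq)>2$. Let $H_T\ge s\lambda$ be the entropy of $\sum_{j\in T}x_j\xi_j$ under $\mu$, and put $\Lambda=4H_T+\ell$.

The third block contributes $m_3$ i.i.d. nonnegative terms $\iota_i$ to $\sigma(\mathbf x,T)$. They have mean $H_T$ and, by Lemma 2, second moment at most $11\Lambda^2$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have
$$\mathbb Ee^{-t\iota_i}\le\exp(-tH_T+11t^2\Lambda^2/2)\qquad(t\ge0).$$
Markov's inequality with $t=\eta/(11\Lambda)$ gives
$$\Pr\Big(\sum_i\iota_i<m_3(H_T-\eta\Lambda)\Big)\le e^{-m_3\eta^2/22}\le e^{-L}.$$
Outside this event, the third block contributes at least
$$m_3(1-4\eta)s\lambda-\eta m_3\ell\ \ge\ s\ln(n/k)-\eta m_3\ell.$$
By Lemma 3(i), the second block always contributes at least $m_2\ell/5\ge\eta m_3\ell+2L$. The total meets the acceptance threshold. A union bound over $T$ shows that a low score has probability at most $2^ke^{-L}\le\delta/3$.

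*A wrong candidate is accepted.* Condition on a value of $\mathbf A^{(1)}$ for which $\mathbf x$ is a candidate. This fixes the list of candidates, which has at most one vector for each support. The only candidate supported inside $S$ is $\mathbf x$. For any other candidate $\mathbf x'$, the set $T=\mathrm{supp}(\mathbf x')\setminus S$ is nonempty.

Condition further on all columns of $\mathbf A$ outside $T$. The equation $\mathbf A\mathbf x'=\mathbf A\mathbf x$ now requires $\sum_{j\in T}A_{i,j}x'_j=v_i$ for all $i>m_1$, where the $v_i$ are fixed numbers. This event has conditional probability
$$\pi=\prod_{i>m_1}P_{i,T,\mathbf x'}(v_i),$$
and on it $\sigma(\mathbf x',T)=-\ln\pi$. Acceptance is impossible if $\pi>(k/n)^{|T|}e^{-2L}$, and otherwise has probability at most $\pi$. In both cases its probability is at most $(k/n)^{|T|}e^{-2L}$.

At most $2^kn^s/s!$ supports have $|T|=s$. The probability of accepting a wrong candidate is therefore at most
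$$2^ke^{-2L}\sum_{s\ge1}\frac{k^s}{s!}\le(2e)^ke^{-2L}\le\delta/3.\qquad∎$$

#### 4) Part 4: Lower bounds

Fix $\mathbf u\notin\mathcal Z$ and consider data $\mathbf X_j=z_j\mathbf u$ with $\mathbf z\in\mathbb R^n$. The observations are then equivalent to $\mathbf y=\mathbf A\mathbf z$, and the salient support is $\mathrm{supp}(\mathbf z)$.

**Lemma 5.** *For nonzero reals $x_1,\dots,x_k$, put $h_x=\max_\mu H(\sum_jx_j\xi_j)$, with $\mu$ and $\xi_j$ as in (2). Then*
$$m_\delta\ge(1-\delta)\frac{k\ln(n/k)}{h_x}-2k.$$

*Proof.* Let $J_1,\dots,J_k$ be i.i.d. uniform on $[n]$, and let $\mathbf z=\sum_jx_j\mathbf e_{J_j}$. By averaging, we may fix all the randomness of the scheme so that its error probability over $J=(J_1,\dots,J_k)$ is at most $\delta$. We may also assume $|\widehat{\mathcal S}|\le k$.

For each row $i$, the entries $A_{i,J_1},\dots,A_{i,J_k}$ are i.i.d. elements of $\mathcal C$. Thus $H(\mathbf y)\le mh_x$.

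The index $J_j$ belongs to $\mathrm{supp}(\mathbf z)$ whenever it differs from all the other indices, so $\Pr(J_j\notin\widehat{\mathcal S})\le\delta+k/n$. Revealing whether $J_j\in\widehat{\mathcal S}$, and using $(k/n)\ln(n/k)\le1/e$, gives
$$H(J_j\mid\mathbf y)\le\ln2+\ln k+\delta\ln(n/k)+1/e.$$
Therefore
$$mh_x\ge H(J)-\sum_jH(J_j\mid\mathbf y)\ge(1-\delta)k\ln(n/k)-(\ln2+1/e)k.$$
The claim follows because $h_x\ge\ln2>1/e$. ∎

**Lemma 6.** *We have $m_\delta\ge(1-2\delta)k$.*

*Proof.* Let $J$ be uniform on $[k]$. Let $\mathbf z$ have independent standard Gaussian entries on $[k]\setminus\{J\}$ and zeros elsewhere, and put $\mathbf z^t=\mathbf z+t\mathbf e_J$ for $t>0$. Almost surely the two supports are $[k]\setminus\{J\}$ and $[k]$.

Fix $\mathbf A$. Among its first $k$ columns, those outside the span of the other $k-1$ are linearly independent, so there are at most $m$ of them. If column $J$ is not one of them, then $\mathbf A\mathbf z$ is a nondegenerate Gaussian on a subspace containing column $J$. The total variation distance between $\mathbf A\mathbf z$ and $\mathbf A\mathbf z^t$ then tends to $0$ as $t\to0$, so the two conditional error probabilities sum to at least $1-o(1)$. Averaging over the finitely many values of $(\mathbf A,J)$ gives $2\delta\ge1-m/k$. ∎

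#### 5) Putting the Results Together

Let $\mu$ attain the maximum in (2). By Lemma 1, the pair $(\mu,\gamma_kh/k)$ is admissible, so Lemma 4 gives the upper bound of Theorem 1. The lower bounds are Lemma 6, and Lemma 5 with all $x_j=1$. For $\delta=1/3$ they give $k\le3m_{1/3}$ and $\frac23B\le m_{1/3}+2k\le7m_{1/3}$. Hence $m_{1/3}=\Theta(k+B)$. ∎

### C. Proof of Theorem 2

For (b), the uniform distribution is admissible with $\lambda=(\ln q)/k$, since a single summand already has entropy $\ln q$. Also $h\le\ln(kq)$, so
$$\frac{\ln(n/k)}\lambda\le\frac{\ln(kq)}{\ln q}\,B.$$
Apply Lemma 4 with $\varepsilon/3$, and take $q$ so large that $\ln k/\ln q\le\varepsilon/3$.

For (a), we construct integers whose digits encode a sequence of tensors. In an unweighted sum, the tensors that meet usually lie in independent subspaces. Suitable weights shift the digits so that they always lie in overlapping subspaces.

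#### 1) The coefficient set

Let $D=k^k$, and view $\mathbb R^D=(\mathbb R^k)^{\otimes k}$ as the space of arrays $f(I)$ indexed by $I=(I_0,\dots,I_{k-1})\in\{0,\dots,k-1\}^k$. Choose integers $Q>k^2$, $N\ge1$ and $R\ge2$.

For a *direction* $d\in\{0,\dots,k-1\}$ and a *label* $a\in[Q]$, let $\mathcal U_d(a)$ be the subspace of arrays
$$f(I)=a^{I_d}\,g(I_{-d}), \tag{7}$$
where $I_{-d}$ omits coordinate $d$ and $g$ is any real array with $k^{k-1}$ entries. These are the tensors whose factor in direction $d$ is $\mathbf v_a=(1,a,\dots,a^{k-1})$.

For any labels $a_0,\dots,a_{k-1}$,
$$\dim\sum_{d=0}^{k-1}\mathcal U_d(a_d)=k^k-(k-1)^k=\gamma_kD. \tag{8}$$
To see this, choose in factor $d$ a basis whose first vector is $\mathbf v_{a_d}$. The sum in (8) is spanned by the product basis vectors that use a first vector in at least one factor.

Call an array (7) *small* if $g$ takes values in $\{0,\dots,R-1\}$. Put $b=kQ^kR$ and $\alpha=b^D$. Small arrays have nonnegative integer entries less than $b/k$. Let $\langle f\rangle$ be the integer whose $D$ digits in base $b$ are the entries of $f$, in a fixed order. Define $\mathcal C$ to be the set of all integers
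$$\sum_{t=0}^{N-1}\alpha^t\langle f_t\rangle, \tag{9}$$
where, for one label $a$ common to all $t$, each $f_t$ is a small array in $\mathcal U_{t\bmod k}(a)$. This set contains $0$. No carries occur when $k$ of its elements are added, even after each is multiplied by a nonnegative power of $\alpha$.

#### 2) Equal amplitudes

Draw an element of $\mathcal C$ by choosing the label and all entries of the $N$ arrays $g$ independently and uniformly. Add $k$ independent such elements, with labels $a_j$ and arrays $g_{j,t}$. With $d=t\bmod k$, digit block $t$ of the sum is the array
$$I\mapsto\sum_{j=1}^ka_j^{I_d}\,g_{j,t}(I_{-d}).$$
The labels are distinct with probability at least $1-k^2/Q$. In that case, fixing $I_{-d}$ and varying $I_d$ gives an invertible Vandermonde system. The sum and the labels then determine all $kN\cdot k^{k-1}=ND$ entries of the arrays $g_{j,t}$. Conditioning on the labels gives
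$$h\ge(1-k^2/Q)\,ND\ln R. \tag{10}$$

#### 3) Unequal amplitudes

Take $x_j=\alpha^{j-1}$, and consider $\sum_jx_jc_j$ for arbitrary $c_j\in\mathcal C$ with labels $a_j$. This integer has at most $N+k-1$ digit blocks. The contribution of $x_jc_j$ to block $t$ belongs to $\mathcal U_{(t-j+1)\bmod k}(a_j)$, and is zero if $t-j+1\notin\{0,\dots,N-1\}$.

These $k$ directions are distinct. By (8), once the labels are fixed, each block lies in a fixed subspace of dimension $\gamma_kD$. It therefore has at most $b^{\gamma_kD}$ possible values. There are $Q^k$ choices of labels, so
$$h_x\le\ln|x_1\mathcal C+\dots+x_k\mathcal C|\le k\ln Q+(N+k)\gamma_kD\ln b. \tag{11}$$
By (10) and (11),
$$\limsup_{R\to\infty}\frac{h_x}h\le\gamma_k\,\frac{1+k/N}{1-k^2/Q}.$$
Choose $N$ and $Q$, and then $R$, large enough that $h_x\le(1+\varepsilon)\gamma_kh$. Lemma 5 now gives (a). ∎

The construction also shows that, for $s=k$, the constant $\gamma_k$ in Lemma 1 is optimal for every $k$. This holds even for integer-valued variables and positive integer weights.

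### D. Proof of Theorem 3

Let $m=2k+\lceil\ln\binom n{2k}/\ln q\rceil$. By Lemma 3(ii) and a union bound, some matrix in $\mathcal C^{m\times n}$ has every $2k$ columns linearly independent. It is injective on $k$-sparse vectors, so the observations determine the projections of all the $\mathbf X_j$ onto $\mathcal Z^\perp$. Using $\binom n{2k}\le(en/2k)^{2k}$ and $h\le k\ln q$, we get
$$m_{\det}\le4k+\frac{2k\ln(n/k)}{\ln q}\le4k+2kB.$$
The first assertion follows from Theorem 1.

For the second, take a large integer $R$ and set
$$\mathcal C=\{(kR)^ag:0\le a<k,\ 0\le g<R\},\qquad n=kR^k,$$
with $a$ and $g$ integers. Call $a$ the label. Draw $k$ elements, choosing each $a$ and $g$ independently and uniformly. The digits of their sum in base $kR$ give the total of the $g$'s for each label.

Given the labels, these totals are independent, and each label that occurs contributes entropy at least $\ln R$. The expected number of labels that occur is $\gamma_kk$. Hence $h\ge\gamma_kk\ln R$, so $B\le2k$ and $m_{1/3}=O(k)$.

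Now suppose that a single matrix with $m<k^2$ rows always succeeds. Assign a label to each entry. Some $n'\ge n/k^m$ columns have the same sequence of labels, and $n'\ge k$ when $R$ is large. A sum of $k$ of these columns has at most $kR$ possible values in each row. Distinct $k$-subsets must have distinct sums, so
$$(kR)^m\ge\binom{n'}k\ge\Big(\frac{n'}k\Big)^k\ge\frac{R^{k^2}}{k^{mk}}.$$
This fails for sufficiently large $R$. Thus $m_{\det}\ge k^2$. ∎

### E. The Remaining Examples

Lemma 3(i) gives $h\ge\frac15\ln(4kq)$ for every $q$-element set. For consecutive integers, $h\le\ln(kq)$. This verifies Example 1.

A sum of $k$ elements of $\mathcal C$ is determined by their multiplicities. With $r=\min\{k,q\}$, every $q$-element set therefore satisfies
$$h\le\ln\binom{k+q}r\le3r\ln\frac{k+q}r.$$
For the set in Example 2, the sum also determines the multiplicities. Take $\mu$ uniform.

If $k\le q$, each value of the sum has probability at most $k!/q^k\le2^{1-k}(k/q)^k$. This gives $h\ge\frac k2\ln(2q/k)$.

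If $k>q$, form $\lfloor q/2\rfloor$ disjoint pairs of elements, and condition on the total multiplicity $N_a$ of each pair $a$. The splits within pairs are then independent binomial variables, with entropies at least $\frac12\ln(1+N_a)$ by (6). Each $N_a$ is binomial with mean $2k/q$, so it is at least $\lfloor2k/q\rfloor$ with probability at least $1/2$. Hence $h\ge\frac14\lfloor q/2\rfloor\ln(2k/q)$. This verifies Example 2.

## III. Conclusions

For outliers from a known subspace, the $O(k\log n)$ guarantee of [1] can be lowered to order $k+k\log(n/k)/h$ and no further, for every finite coefficient set. Unequal amplitudes raise the leading term by a factor of at most $1/\gamma_k$. Requiring a deterministic design raises the count by a factor of at most $O(k)$. Both factors are optimal.

We have not addressed measurement noise or the "simple" signal model of [1], whose common set is not a subspace. We also leave open whether a polynomial-time estimator can attain the bound of Theorem 1 for every coefficient set.
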